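\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\define}{\triangleq}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}

\title{A Short Proof of the Landscape Theorem for Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makkuva, Kannan, Oh and Viswanath designed a quartic loss whose approximate local minima reveal the regressors of a mixture-of-experts, even though the gates are unknown. Their proof invokes a multi-stage analysis of Ge, Lee and Ma, which treats orthogonal components first and reaches the general case through successive reductions.

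We give a short, self-contained proof with explicit polynomial tolerances. A pigeonhole argument matches the learnt vectors to the true ones. A single monotonicity inequality then gives both parameter recovery and global optimality of every local minimum.
\end{abstract}

\section{Introduction}

A \emph{mixture-of-experts (MoE)} sends each input to one of several regression models, chosen by a gate that depends on the input \citep{jacobs1991}. In the basic version with $k$ experts, the label of $x\in\R^d$ is
\begin{equation}\label{eq:moe}
y=g(\inner{a_z^*}{x})+\xi,\qquad
\mathbb{P}[z=m\mid x]=p_m^*(x)\define\frac{e^{\inner{w_m^*}{x}}}{\sum_{j=1}^k e^{\inner{w_j^*}{x}}}.
\end{equation}
Here $g:\R\to\R$ is an activation, and $\xi\sim\calN(0,\sigma^2)$ is independent of $(x,z)$. The $a_m^*$ are the \emph{regressors} and the $w_m^*$ are the \emph{gating parameters}.

\citet{makkuva2020} introduced a loss $L_4$ for learning the regressors without first learning the gates. Their main result (Theorem~1 there) says that $L_4$ has no spurious local minima, and that any point with a small gradient and an almost positive semidefinite Hessian approximately determines the regressors. They prove it by writing $L_4$ as an explicit polynomial and applying Theorem~C.5 of \citet{ge2018}, which contains nearly all of the difficulty. This suggests a question.

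\begin{question}
Can the landscape of $L_4$ be read off directly from its gradient and Hessian?
\end{question}

We show that it can, using only Hermite polynomials and elementary linear algebra. Our contributions are the following.
\begin{itemize}
\item \textbf{Matching by pigeonhole:} Each learnt vector correlates strongly with at most one regressor. So, for each learnt vector, some regressor is left free by all the others. One inequality at this free regressor forces a perfect matching and bounds all the unmatched correlations.
\item \textbf{One inequality for both conclusions:} The gradient is strongly monotone between matched points. Comparison with a global minimizer excludes spurious minima, and comparison with a diagonal matrix gives recovery.
\item \textbf{Explicit constants:} All tolerances are polynomial in the problem parameters. The weight $\mu$ in the loss may be any number in $(0,1/2]$, however unbalanced the experts are.
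\end{itemize}

\noindent\textbf{Related work.}
The closest work is \citet{ge2018}, which builds on the tensor objective of \citet{ge2015}. It classifies the approximate local minima of a one-row subproblem, assembles the rows, and sharpens the resulting error bound. It then passes from orthogonal to non-orthogonal components, and from $k=d$ to $k<d$. We keep several of its ideas: using correlations with the true vectors as coordinates, testing the Hessian on two entries of one row, playing an unused component against a shared one, and controlling the orthogonal complement through the ridge term. What we add are the free-column inequality \eqref{eq:free} and Lemma~\ref{lem:mono}, which remove the need for the classification, the sharpening and the reductions. \citet{gao2019} and \citet{goel2019} adapt the analysis of Ge, Lee and Ma to other models; we know of no earlier simplification of it.

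The label transforms that cancel the gates are due to \citet{makkuva2019}. Lemma~\ref{lem:poly} is due to \citet{makkuva2020}, and we reprove it without tensors. Viewing an objective as a function of squared variables is a standard device \citep[see][]{ding2023}, and our last step is a pseudo-inverse calculation in the style of \citet{wedin1973}. More recently, \citet{candocia2026} proved global convergence of gradient EM for an overparameterized MoE with clustered inputs, which is a different model and loss.

\medskip\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $A^\dagger$ for the pseudo-inverse. The $i$th row of a matrix $X$, as a column vector, is $X_i$. The matrices $A,A^*\in\R^{k\times d}$ have rows $a_i,a_i^*$. Sums over $i\ne j$ run over ordered pairs.

\medskip\noindent\textbf{Overview.}
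Section~\ref{sec:landscape} defines the loss, states the theorem and explains the idea. Section~\ref{sec:disc} discusses its scope. Appendix~\ref{app:proofs} contains the complete proof.

\section{Optimization landscape for MoE}\label{sec:landscape}

\subsection{The regressor loss $L_4$}

Define the Hermite polynomials $h_n(u,x)$ by
\begin{equation}\label{eq:gen}
\exp\big(t\inner{u}{x}-t^2\norm{u}^2/2\big)=\sum_{n\ge0}h_n(u,x)\frac{t^n}{n!},
\end{equation}
and write $\He_n=h_n(1,\cdot)$ in dimension one. We use the following assumptions of \citet{makkuva2020}. Their further conditions $2k-1<d$ and $\norm{w_m^*}\le R$ are not needed.
\begin{enumerate}
\item The input is $x\sim\calN(0,I_d)$.
\item The regressors are linearly independent unit vectors, each orthogonal to every $w_j^*$.
\item The activation is \emph{valid}. This means that for $n\in\{2,4\}$ there is a monic polynomial $\calQ_n$ of degree $n$ such that $S_n(t)\define\E[\calQ_n(g(t)+\xi)]$ satisfies, for $Z\sim\calN(0,1)$,
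\[
\E[S_n(Z)\He_j(Z)]=0\quad(1\le j<n),\qquad c_n\define\E[S_n(Z)\He_n(Z)]\ne0.
\]
\end{enumerate}
The input transforms are $t_3(u,x)=h_2(u,x)/c_2$, $t_2(u,x)=h_4(u,x)/c_4$, and the polarization
\[
t_1(u,v,x)=\tfrac1{12}\big(t_2(u+v,x)+t_2(u-v,x)-2t_2(u,x)-2t_2(v,x)\big).
\]
When expanded, these are the polynomials of \citet{makkuva2020}. Their loss is
\begin{align*}
L_4(A)\define{}&\sum_{i\ne j}\E[\calQ_4(y)t_1(a_i,a_j,x)]-\mu\sum_i\E[\calQ_4(y)t_2(a_i,x)]\\
&+\lambda\sum_i\big(\E[\calQ_2(y)t_3(a_i,x)]-1\big)^2+\frac\delta2\norm{A}_F^2.
\end{align*}

\subsection{Landscape of $L_4$}

Let $\pi_m\define\E[p_m^*(x)]$. These weights are positive and sum to one. Put
\[
\Gamma\define\diag(\sqrt{\pi_1},\dots,\sqrt{\pi_k}),\qquad B\define\Gamma A^*,\qquad
s\define\lambda_{\min}(BB^\top)>0,\qquad\theta\define\frac1{8k\pmax}.
\]

\begin{theorem}[No spurious local minima]\label{thm:main}
Suppose Assumptions 1--3 hold, and let $\varepsilon_0\in(0,1]$. Choose any $0<\mu\le1/2$ and $\lambda\ge4/\pmin$, and let
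\[
\tau=4\mu\theta s,\qquad
0<\delta\le s\min\Big\{\mu\theta\sqrt{\theta\pmin},\ \frac{\varepsilon_0}{32\sqrt k}\Big\},\qquad
\varepsilon=\frac{\delta\varepsilon_0}{8}.
\]
If $A\in\R^{k\times d}$ satisfies
\begin{equation}\label{eq:approx}
\norm{\nabla L_4(A)}_F\le\varepsilon,\qquad\nabla^2L_4(A)\succeq-\frac\tau2I,
\end{equation}
then the following hold.
\begin{enumerate}
\item[(i)] Some global minimizer $A'$ of $L_4$ satisfies $\norm{A-A'}_F\le\norm{\nabla L_4(A)}_F/\delta\le\varepsilon_0$. In particular, every local minimum of $L_4$ is global.
\item[(ii)] There is a signed permutation matrix $P$ such that
\[
(A^\dagger)^\top=PD\Gamma A^*+E,\qquad\norm{E}_F\le\varepsilon_0,
\]
where $D$ is diagonal with $D_{mm}=\sqrt{1-\mu/(\lambda\pi_m)}$.
\end{enumerate}
\end{theorem}

The entries of $D$ lie in $[\sqrt{7/8},1]$ and tend to $1$ as $\mu/\lambda\to0$. The signs in $P$ are unavoidable because $L_4$ is even in each $a_i$; see also Remark~1 of \citet{makkuva2020}.

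\medskip\noindent\textbf{Intuition for the proof:}
We work in the coordinates
\[
X\define AB^\top\in\R^{k\times k},\qquad U_{im}\define\frac{X_{im}^2}{\pi_m}=\inner{a_i}{a_m^*}^2,\qquad
r_i\define\norm{X_i}^2=\sum_m\pi_mU_{im}.
\]
Apart from the ridge term, the loss turns out to be
\[
F(X)\define\sum_m\pi_m\Big(\sum_{i\ne j}U_{im}U_{jm}-\mu\sum_iU_{im}^2\Big)+\lambda\sum_i(r_i-1)^2.
\]
Define the matrix $G$ by
\begin{equation}\label{eq:G}
G_{im}\define\sum_{j:\,j\ne i}U_{jm}-\mu U_{im}+\lambda(r_i-1).
\end{equation}
Since $\partial F/\partial U_{im}=2\pi_mG_{im}$, the gradient of $F$ and its Hessian in row $i$ are
\begin{equation}\label{eq:deriv}
\nabla F(X)=4X\odot G,\qquad
\nabla^2_{X_i}F(X)=4\big(\diag(G_i-2\mu U_i)+2\lambda X_iX_i^\top\big).
\end{equation}
Consider an exact local minimum of $F$. A nonzero entry $X_{im}$ has $G_{im}=0$, so it puts a negative number in the diagonal matrix in \eqref{eq:deriv}. A rank-one term can compensate for only one such number, so each row has at most one nonzero entry. Hence, for each $i$, the other $k-1$ rows leave some column free. The Hessian condition at that column forces $r_i\ge1$. Then \eqref{eq:G} shows that the largest entry of $U$ in a nonzero column makes $G$ positive, and hence $X$ zero, in the rest of that column. So $X$ has the support of a permutation matrix. The proof of Lemma~\ref{lem:match} is this argument with ``nonzero'' replaced by ``$U_{im}>\theta$''.

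\begin{remark}
The theorem of \citet{makkuva2020} asserts that suitable constants exist, and their appendix suggests values. Ours have the same dependence on the accuracy: $\tau$ is independent of $\varepsilon_0$, $\delta$ can be of order $\varepsilon_0$, and $\varepsilon$ is of order $\delta\varepsilon_0$. We do not use the suggested values themselves, which need a correction. For equal weights they allow $\mu=c$ and $\lambda=1/(ck)$, with $c$ a small constant. The coefficient of $t^4$ in $F(te_1e_1^\top)$ is then $\lambda-\mu k$, so the loss is unbounded below once $k>1/c$.
\end{remark}

\section{Discussion}\label{sec:disc}

The landscape of $L_4$ is benign because each row Hessian is diagonal plus rank one, and because $k-1$ rows cannot occupy $k$ columns. Our proof uses the Hessian hypothesis only on perturbations of a single row. Thus a point with a small gradient that is far from every global minimizer has negative curvature in one of the vectors $a_i$ alone. We have treated the population landscape for the regressors. The finite-sample and gating results of \citet{makkuva2020} are separate statements, which we do not revisit.

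\appendix

\section{Proofs of Section~\ref{sec:landscape}}\label{app:proofs}

Throughout, the assumptions and constants are those of Theorem~\ref{thm:main}. Let $\Pi\define B^\dagger B$ be the orthogonal projection onto the span of the regressors, and let $\eta\define\delta/s$. Since $\norm{B}_F=1$ and $1/k\le\pmax\le1$, we have
\[
\norm{B}\le1,\qquad s\le1,\qquad\theta\le\tfrac18\le k\theta\le\tfrac\lambda8,\qquad\eta\le\mu\theta\sqrt{\theta\pmin}.
\]
We state four lemmas, deduce the theorem, and then prove the lemmas. The first two express the hypotheses in terms of $X$.

\begin{lemma}[Polynomial form]\label{lem:poly}
$L_4(A)=F(AB^\top)+\frac\delta2\norm{A}_F^2$.
\end{lemma}

\begin{lemma}[Row conditions]\label{lem:rows}
If $A$ satisfies \eqref{eq:approx}, then $\norm{A(I-\Pi)}_F\le\varepsilon/\delta$, and for every $i$,
\begin{gather}
\norm{X_i\odot G_i}\le\eta,\label{eq:first}\\
\diag(H_i)+2\lambda X_iX_i^\top\succeq0,\quad\text{where }H_{im}\define G_{im}-2\mu U_{im}+\mu\theta.\label{eq:second}
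\end{gather}
\end{lemma}

\begin{definition}
A matrix $X\in\R^{k\times k}$ is \emph{aligned} if, for every $i$,
\[
X_{ii}\ge\tfrac12,\qquad\sum_{m\ne i}X_{im}^2\le\frac{\pmin}{128},\qquad
G_{ii}\ge-\tfrac1{16},\qquad G_{im}\ge\tfrac14\ \text{ for all }m\ne i.
\]
\end{definition}

\begin{lemma}[Matching]\label{lem:match}
If \eqref{eq:first} and \eqref{eq:second} hold for every $i$, then $X$ is aligned after a signed permutation of its rows.
\end{lemma}

\begin{lemma}[Monotonicity]\label{lem:mono}
If $X$ and $X'$ are aligned, then
\[
\inner{\nabla F(X')-\nabla F(X)}{X'-X}\ge\tfrac12\norm{X'-X}_F^2.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:poly}, $L_4$ is invariant under signed permutations of the rows of $A$. By Lemmas~\ref{lem:rows} and~\ref{lem:match}, we may therefore assume that $X=AB^\top$ is aligned, and prove (ii) with $P=I$.

(i) We have $F(X)\ge\sum_i\big(\lambda(r_i-1)^2-\mu r_i^2/\pmin\big)$ for all $X$, so $F$ is bounded below. Hence $L_4$ is coercive and has a global minimizer $A'$. This point also satisfies \eqref{eq:approx}, so we may take $A'B^\top$ to be aligned. Since $\nabla L_4(A')=0$, Lemmas~\ref{lem:poly} and~\ref{lem:mono} give
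\[
\inner{\nabla L_4(A)}{A-A'}\ge\delta\norm{A-A'}_F^2.
\]
Cauchy--Schwarz gives the bound in (i). A local minimum satisfies \eqref{eq:approx} with zero gradient, so it equals $A'$.

(ii) At the matrix $D^{-1}$, formula \eqref{eq:G} gives $G_{ii}=0$ and $G_{im}\ge1$ for $m\ne i$. So $D^{-1}$ is aligned and $\nabla F(D^{-1})=0$. Lemma~\ref{lem:mono} and \eqref{eq:first} now give
\[
\norm{XD-I}_F\le\norm{X-D^{-1}}_F\le2\norm{\nabla F(X)}_F\le8\sqrt k\,\eta\le\varepsilon_0/4.
\]
Thus $X$ is invertible, and $Y\define B^\top X^{-1}$ satisfies $AY=I$, $\norm{Y}\le2$ and
\[
\norm{Y-B^\top D}_F=\norm{Y(I-XD)}_F\le\varepsilon_0/2.
\]
It remains to compare $Y$ with $A^\dagger$. From $\Pi A^\top Y^\top=B^\dagger X^\top X^{-\top}B=\Pi$ and $\Pi Y=Y$ we get $Y=\Pi A^\top Y^\top Y$. The orthogonal projection $I-A^\dagger A$ annihilates $A^\top$, so
\[
Y-A^\dagger=(I-A^\dagger A)Y=(I-A^\dagger A)(\Pi-I)A^\top Y^\top Y.
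\]
By Lemma~\ref{lem:rows}, this has Frobenius norm at most $4\varepsilon/\delta=\varepsilon_0/2$. Hence $\norm{(A^\dagger)^\top-DB}_F\le\varepsilon_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poly}}

\begin{proof}
Let $n\in\{2,4\}$. Since $\E[h_n(u,x)]=0$, subtracting a constant from $\calQ_n$ does not change $\E[\calQ_n(y)h_n(u,x)]$. So we may assume that $\E[S_n(Z)\He_j(Z)]=0$ for $j=0$ as well.

Fix $m$, put $Z=\inner{a_m^*}{x}$, and write $u=\inner{u}{a_m^*}a_m^*+v$ with $v\perp a_m^*$. The generating function \eqref{eq:gen} factors, which gives
\[
h_n(u,x)=\sum_{j=0}^n\binom nj\inner{u}{a_m^*}^j\,\He_j(Z)\,h_{n-j}(v,x).
\]
Both $p_m^*(x)$ and $h_{n-j}(v,x)$ depend only on the component of $x$ orthogonal to $a_m^*$, which is independent of $Z$. So when we multiply by $p_m^*(x)S_n(Z)$ and take expectations, only the term $j=n$ survives. Summing over $m$ and using \eqref{eq:moe},
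\[
\E[\calQ_n(y)h_n(u,x)]=\sum_m\E\big[p_m^*(x)S_n(\inner{a_m^*}{x})h_n(u,x)\big]=c_n\sum_m\pi_m\inner{u}{a_m^*}^n.
\]
This evaluates the $t_2$ and $t_3$ terms of $L_4$. The $t_1$ term follows from the identity $(a+b)^4+(a-b)^4-2a^4-2b^4=12a^2b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rows}}

\begin{proof}
By Lemma~\ref{lem:poly} and \eqref{eq:deriv},
\begin{equation}\label{eq:gradL}
\nabla L_4(A)=4(X\odot G)B+\delta A.
\end{equation}
Multiplying on the right by $I-\Pi$ gives $\norm{A(I-\Pi)}_F\le\varepsilon/\delta$.

Next we show that $r_i<2$. Otherwise $G_{im}\ge\lambda(r_i-1)-\mu r_i/\pmin\ge0$ for all $m$, and pairing row $i$ of \eqref{eq:gradL} with $a_i$ gives
\[
\varepsilon\norm{a_i}\ge4\sum_mX_{im}^2G_{im}+\delta\norm{a_i}^2\ge\delta\norm{a_i}^2.
\]
As $\varepsilon\le\delta$, this yields $r_i\le\norm{a_i}^2\le1$, a contradiction. Therefore $\norm{\Pi a_i}=\norm{B^\dagger X_i}\le\sqrt{2/s}$. Applying $\Pi$ to row $i$ of \eqref{eq:gradL}, we obtain
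\[
4\sqrt s\,\norm{X_i\odot G_i}\le\varepsilon+\delta\sqrt{2/s}\le4\delta/\sqrt s,
\]
which is \eqref{eq:first}.

Finally, let $v\in\R^k$ and perturb $a_i$ alone, in the direction $B^\dagger v$. This moves $X_i$ in the direction $v$, so \eqref{eq:approx} gives
\[
v^\top\nabla^2_{X_i}F(X)\,v\ge-(\tau/2+\delta)\norm{B^\dagger v}^2\ge-4\mu\theta\norm{v}^2.
\]
By \eqref{eq:deriv}, this is \eqref{eq:second}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

\begin{proof}
Call the entry $(i,m)$ \emph{heavy} if $U_{im}>\theta$.

\medskip\noindent\textbf{At most one heavy entry per row:}
A heavy entry has $|X_{im}|>\sqrt{\theta\pmin}$, so \eqref{eq:first} gives
\begin{equation}\label{eq:heavy}
|G_{im}|\le\mu\theta\le\tfrac1{16},
\end{equation}
and hence $H_{im}<0$. If $H_i$ had two negative entries, a nonzero vector supported on them and orthogonal to $X_i$ would violate \eqref{eq:second}. So row $i$ has at most one heavy entry. If it has one, then $H_{im}\ge0$ at the other entries, and therefore $G_{im}\ge-\mu\theta$ throughout the row.

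\medskip\noindent\textbf{At least one heavy entry per row:}
Fix $i$. The other rows have at most $k-1$ heavy entries in total, so some column $m$ contains none of them. For this free column, \eqref{eq:G} gives
\begin{equation}\label{eq:free}
H_{im}\le G_{im}+\mu\theta\le k\theta+\lambda(r_i-1).
\end{equation}
The $m$th diagonal entry in \eqref{eq:second} then satisfies
\[
0\le H_{im}+2\lambda X_{im}^2\le k\theta+\lambda(3r_i-1),
\]
so $r_i\ge7/24>\theta$. Since $r_i$ is a weighted average of the entries of $U_i$, row $i$ has a heavy entry $(i,n)$. By the previous step, the middle term of \eqref{eq:free} is then nonnegative. It follows in turn that
\begin{equation}\label{eq:large}
\lambda(r_i-1)\ge-k\theta,\qquad X_{in}^2\ge r_i-\theta\ge\tfrac34,\qquad U_{in}\ge\frac3{4\pmax}=6k\theta.
\end{equation}

\medskip\noindent\textbf{At most one heavy entry per column:}
Suppose column $n$ contains a heavy entry, and choose $j$ to maximize $U_{jn}$. Then $(j,n)$ is heavy. For every $i\ne j$, \eqref{eq:G} and \eqref{eq:large} give
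\begin{equation}\label{eq:gap}
G_{in}\ge(1-\mu)U_{jn}-k\theta\ge2k\theta\ge\tfrac14.
\end{equation}
By \eqref{eq:heavy}, the entry $(i,n)$ is not heavy.

\medskip
Thus the $k$ heavy entries lie in distinct rows and columns. Permute the rows and change their signs so that these entries are diagonal and positive. Then \eqref{eq:large}, \eqref{eq:heavy} and \eqref{eq:gap} give the required bounds on $X_{ii}$, $G_{ii}$ and $G_{im}$. Finally, \eqref{eq:first} and \eqref{eq:gap} give
\[
\sum_{m\ne i}X_{im}^2\le16\eta^2\le16\mu^2\theta^3\pmin\le\frac{\pmin}{128}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}

\begin{proof}
Let $G'$ be the matrix \eqref{eq:G} at $X'$. Put $\Delta=X'-X$ and $V=(X'+X)\odot\Delta=X'\odot X'-X\odot X$. By \eqref{eq:deriv},
\begin{equation}\label{eq:split}
\tfrac12\inner{\nabla F(X')-\nabla F(X)}{\Delta}=\sum_{i,m}(G'_{im}+G_{im})\Delta_{im}^2+\inner{G'-G}{V}.
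\end{equation}
Write $o_i=\sum_{m\ne i}\Delta_{im}^2$ and $b_i=\sum_{m\ne i}|V_{im}|$. By alignment, the first term on the right is at least $\sum_i(o_i/2-\Delta_{ii}^2/8)$. Alignment also gives $V_{ii}^2\ge\Delta_{ii}^2$ and, by Cauchy--Schwarz, $b_i^2\le\pmin o_i/32$.

For the second term, note that $G$ is affine in $X\odot X$. Using $\mu\le1/2$ and $\lambda\ge4/\pmin$, we get
\begin{align*}
\inner{G'-G}{V}
&=\sum_m\frac1{\pi_m}\Big[\Big(\sum_iV_{im}\Big)^2-(1+\mu)\sum_iV_{im}^2\Big]+\lambda\sum_i\Big(\sum_mV_{im}\Big)^2\\
&\ge\frac1{\pmin}\sum_i\Big[-\tfrac32\big(V_{ii}^2+b_i^2\big)+4\big(\tfrac12V_{ii}^2-b_i^2\big)\Big]
\ \ge\ \sum_i\Big(\tfrac12\Delta_{ii}^2-\tfrac{11}{64}o_i\Big).
\end{align*}
Adding the two bounds, the right side of \eqref{eq:split} is at least $\frac14\sum_i(\Delta_{ii}^2+o_i)=\frac14\norm{\Delta}_F^2$.
\end{proof}

\end{document}
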